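# Optimal-Regret Anti-Jamming Communication without a Shared Secret Is Equivalent to Key Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bandit schemes for anti-jamming channel access usually treat a transmitter and its receiver as one learner, although the two radios are assumed to share no secret. We determine what two separate radios can achieve when each uses $k$ of $K$ channels for $n$ slots and the jammer hears all past transmissions. Against a computationally unbounded jammer, they can guarantee exactly a fraction $k/K$ of the throughput of the best fixed channel set. For polynomial-time radios and jammers, we prove that the optimal regret $O(\sqrt n)$ is attainable **if and only if cryptographic key agreement exists**. In fact, any pair with regret $o(n^{2/3})$ yields a key-agreement protocol. This holds even if the pair has an unjammable public control channel and the jammer blocks only one channel per slot. The exponent $2/3$ is optimal for relativizing proofs: relative to an oracle with no key agreement, the radios attain regret $\tilde O(n^{2/3})$ by learning from the jammer's own attacks. Finally, when the horizon is fixed and the security parameter grows, beating the fraction $k/K$ already implies infinitely-often key agreement.

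**Index Terms—** Cognitive radio, online learning, jamming attack, multi-armed bandits, key agreement.

## I. Introduction

A cognitive radio must choose among channels of unknown quality, some of which may be under attack. Zhou, Hu, Jiang and Wu [1] sought one access scheme that is almost optimal whether the spectrum is stochastic or jammed, for a transceiver pair that shares no secret. For a single learner, optimal regret in both regimes has since been achieved [2].

A link, however, has two ends. The algorithm of [1] draws one random channel set per slot and credits the link with its reward. This presumes that both radios are tuned to that set. If they toss separate coins, they miss each other. If they toss common coins that the jammer knows, they act as a deterministic learner and suffer linear regret. The single-learner model therefore uses the secret whose absence motivates it.

Can learning replace that secret? Two radios that see the same successes might conceivably learn to hop together and still remain unpredictable. We show that doing so with optimal regret is exactly as hard as agreeing on a secret key in public. The contributions are as follows.

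*1)* Against an unbounded adaptive jammer, the optimal guaranteed fraction of the benchmark is $k/K$. It is attained with a receiver that does not learn at all (Theorem 1).

*2)* For efficient radios and jammers, regret $O(\sqrt n)$, regret $o(n^{2/3})$ and the existence of key agreement are equivalent (Theorems 2–4). The new direction is necessity. Its proof couples a real jammer to a fictitious one that sees the transmitter's next move.

*3)* For a fixed horizon, $k/K$ is a sharp computational threshold (Theorem 5).

*4)* No relativizing proof can raise the exponent $2/3$. We construct a world without key agreement in which a jammer that causes substantial loss reveals information that the radios use to escape it (Theorem 6).

Section II reviews related work, and Section III gives the model. Section IV presents the keyed algorithm, and Section V states the main results. Section VI presents the algorithm that learns from the jammer. Sections VII and VIII contain the proofs, and Section IX concludes.

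## II. Related Works

Bandit approaches to anti-jamming access include [1], [3], [4] and, recently, [5]. Their guarantees concern one learner, with the other radio either following it or treated as part of the environment. Strasser et al. [6] introduced uncoordinated hopping to carry a key exchange through jamming. Theorem 2 is essentially their idea combined with [2].

In game theory, the gap between independent and correlated team play is classical [7], [8]. Bubeck et al. [9] prove linear regret against adaptive adversaries for two bandit players who must avoid each other. Theorem 1 is an exact statement of the same kind for players who must meet. Public-key cryptography is known to restore secret correlation in repeated games [10], [11], and saving randomness in such games is tied to one-way functions [12].

The closest necessity results are cryptographic. Haitner et al. [13] show that, without infinitely-often key agreement, the output bits of an efficient protocol look independent given its transcript. Haitner, Makriyannis and Omri [14] use this to attack coin flipping with a constant number of rounds. A jammer must attack for $n$ rounds, and each attack changes the distribution on which the next must work. Building each attacker from the previous ones can raise the running time to a power in every round. The proof of Theorem 3 avoids this recursion. To our knowledge, no regret bound was previously known to be equivalent to key agreement.

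## III. Problem Formulation

### A. Cognitive Communication Model

Fix integers $1\le k<K$. Implied constants may depend on them. A transmitter T and a receiver R know the horizon $n$ and have independent private coins. In slot $t$, three choices are made simultaneously:

- T chooses a $k$-subset $A_t\subset[K]$ and a payload.
- R chooses a $k$-subset $B_t\subset[K]$.
- The jammer chooses $g_t\in\{0,1\}^K$, where $g_t(f)=1$ means that channel $f$ is open.

Packets are delivered on
$$D_t=\{f\in A_t\cap B_t:\ g_t(f)=1\}.$$
If $D_t\ne\emptyset$, R returns an acknowledgment with its own payload. The *public history* consists of all past $g_s,A_s,D_s$ and all messages. The jammer sees this history but cannot forge messages. It does not see $B_s$.

We use two versions of the model.

- In the **plain model**, each radio observes only $D_t$ and, when $D_t\neq\emptyset$, a one-bit payload from the other.
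- In the **CCC model**, both radios see the whole public history. Before each slot they may also talk freely over a common control channel (CCC), which the jammer hears but cannot block.

Every plain pair is a CCC pair, so lower bounds for the CCC model hold in both.

### B. Regret

Write $g_t(S)=\sum_{f\in S}g_t(f)$. As in [1], the benchmark is the best fixed strategy:
$$G_n^*=\max_{|S|=k}\mathbb E\sum_{t=1}^n g_t(S),\qquad \hat G_n=\mathbb E\sum_{t=1}^n|D_t|,\qquad R(n)=G_n^*-\hat G_n .$$
At fixed power per slot, $\hat G_n/n$ is proportional to energy efficiency.

Let $\mathcal L$ be the single-learner semi-bandit algorithm of [2], run with polynomial precision. At every horizon $t$, its regret is $O(\sqrt t)$ against any adaptive environment, which is the optimal order. Its regret is $O(\log t)$ for i.i.d. gains with a unique best set.

### C. The Regimes of Wireless Environments

*1) Adversarial regime:* $g_t$ is any randomized function of the public history.

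*2) Stochastic regime:* the $g_t$ are i.i.d., with a unique best $k$-subset.

*3) Mixed regime:* an adaptive jammer blocks exactly one channel per slot, and all other channels are open. This is a simple case of the mixed regime of [1]. A pair hopping uniformly with secret common coins delivers $k-k/K$ packets per slot in expectation.

**Attack model.** A radio or jammer is *efficient* if it is a uniform probabilistic algorithm running in time polynomial in $n$. The jammer's polynomial may exceed that of the radios.

### D. Preliminaries on Key Agreement

A *key-agreement protocol* is an efficient two-party protocol that, on input $1^\kappa$, outputs bits $X,Y$ with two properties. First, $\mathbb P(X\ne Y)$ is negligible. Second, every efficient eavesdropper guesses $X$ from the transcript with probability at most $1/2$ plus a negligible function. *Infinitely-often* key agreement requires these properties only along some fixed infinite set of $\kappa$.

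We use four published results.

**Fact 1 (direct product [15]).** Let pairs $(Z,X)$ be efficiently samplable. Let $\delta$ and $N$ be efficiently computable, with $N$ polynomially bounded. Suppose every efficient algorithm computes $X$ from $Z$ with probability at most $1-\delta$ for all large parameters. Then every efficient algorithm solves all of $N$ independent copies with probability at most $(1-\delta)^N$ plus a negligible function.

**Fact 2 (Holenstein [16]).** Let $\alpha>1/2$ and $\beta$ be constants with $2\beta>(1-\alpha)/\alpha$. Suppose an efficient protocol outputs uniform bits with $\mathbb P(X=Y)\ge\alpha$, and every efficient eavesdropper errs with probability at least $\beta$ conditioned on $X=Y$, for all large $\kappa$. Then key agreement exists. The reduction is black-box at each $\kappa$, so it also applies along any infinite set of $\kappa$ (cf. [13]).

**Fact 3 ([17], [18]).** Key agreement implies pseudorandom generators of any polynomial stretch.

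**Fact 4 ([19], [20]).** Consider a protocol of running time $q$ with access to a PSPACE oracle and to a random oracle with independent, efficiently samplable entries. Given its description and the same oracles, an eavesdropper running in time $\mathrm{poly}(q,1/\delta)$ outputs $X$ with probability at least $1-2\mathbb P(X\neq Y)-\delta$. The probabilities include the choice of the random oracle.

## IV. The KeyHop Algorithm

The radios must establish a key over a jammed link without spending much time on it when the spectrum is benign. Fix a key-agreement protocol. Choose $c>0$ so small that, for $\kappa=\lfloor n^c\rfloor$, running $\kappa$ independent executions on a fixed padded schedule needs at most $n^{1/4}$ one-bit exchanges.

> **Algorithm 1: KeyHop (plain model)**
>
> In Steps 1 and 2, each slot with $D_t\ne\emptyset$ performs the next exchange.
>
> 1. For $\lceil\sqrt n\rceil$ slots, both radios run the deterministic algorithm UCB1 [21] on the $k$-subsets.
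> 2. While exchanges remain, each radio chooses a uniform $k$-subset with its own coins.
> 3. Each radio expands its $\kappa$-bit key with a pseudorandom generator and runs $\mathcal L$ with the output as its coins.

## V. Performance Results in Different Regimes

### A. Unbounded Jammers

**Theorem 1.** For every CCC pair:

(i) some jammer enforces $G_n^*\ge nk/K$ and $\hat G_n\le n(k/K)^2$;

(ii) some jammer in the mixed regime enforces $R(n)\ge n(1-k/K)/2$.

Conversely, an efficient plain pair achieves $\hat G_n\ge (k/K)G_n^*-O(\sqrt n)$ against every jammer.

Sublinear regret therefore requires some limit on the jammer.

### B. Efficient Jammers

**Theorem 2.** If key agreement exists, KeyHop has $R(n)=O(\sqrt n)$ against every efficient jammer and $R(n)=O(\log n)$ in the stochastic regime.

**Theorem 3.** If key agreement does not exist, then for every efficient CCC pair there is an efficient jammer in the mixed regime such that
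$$R(n)\ge \frac{k(K-k)}{300K^2}\,n^{2/3}\qquad\text{for infinitely many }n .$$

Together these give the main result.

**Theorem 4.** For every $1\le k<K$, the following are equivalent.

(a) Key agreement exists.

(b) Some efficient plain pair has regret $O(\sqrt n)$ against every efficient jammer and $O(\log n)$ in the stochastic regime.

(c) Some efficient CCC pair has regret at most $o(n^{2/3})$ against every efficient jammer that blocks one channel per slot.

In particular, any pair with regret $n^{0.66}$ can be converted into one with optimal regret. An unconditional proof of (c), for any algorithm, would prove $\mathrm P\ne\mathrm{NP}$.

### C. Fixed Horizon

Now fix $n$, and let "efficient" mean polynomial in a separate parameter $\kappa$. With key agreement, a CCC pair can establish its coins before the first slot. It then attains $G_n^*-O(\sqrt n)$, up to an error negligible in $\kappa$. Without it, the bound of Theorem 1(i) returns.

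**Theorem 5.** Suppose infinitely-often key agreement does not exist. For every $n$, every $\eta>0$ and every efficient CCC pair, some efficient jammer enforces $G_n^*\ge nk/K$ and $\hat G_n\le n\big((k/K)^2+\eta\big)$ for infinitely many $\kappa$.

## VI. Learning from the Jammer

Theorems 1 and 5 suggest replacing $n^{2/3}$ by $n$ in Theorem 3. The proof of Theorem 3 holds relative to every oracle, and the next theorem shows that no such proof can give a larger exponent.

**Theorem 6.** There is an oracle relative to which key agreement does not exist, but an efficient CCC pair has $R(n)=O(n^{2/3}\log^4 n)$ against every efficient jammer.

### A. The Oracle

The oracle provides a ladder of correlation sources. Breaking level $i$ takes time $n^i$, and using it requires a password. At each level one radio receives a slightly noisy value. The identity of that radio encodes a bit of the next password.

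For each $n\ge2$, put $\ell=\lceil\log_2n\rceil^2$ and $\varepsilon=2^{-\lceil(\log_2 n)/3\rceil}$. Draw the following independently:

- A random function $P:\{0,1\}^\ell\to\{0,1\}^{3\ell}$.
- Uniform passwords $w_2,\dots,w_{\ell+1}\in\{0,1\}^\ell$. Set $w_1=0^\ell$.
- For each *session* $z=(i,j,t,y_{\rm T},y_{\rm R})\in[\ell]^2\times[n]\times\{0,1\}^{3\ell}\times\{0,1\}^{3\ell}$, a uniform string $s_z\in\{0,1\}^n$ and a mask $\nu_z$. The mask is zero with probability $1-\varepsilon$ and is drawn uniformly otherwise.

Call $s_z$ the *clean* value and $s_z\oplus\nu_z$ the *noisy* value. If bit $j$ of $w_{i+1}$ is 0, T's value is clean and R's is noisy. Otherwise the roles are reversed.

The oracle decides a PSPACE-complete language and answers three other kinds of queries, each specifying $n$ in unary:

- $P(x)$.
- $\mathrm{Val}(z,w,x,r)$, for $r\in\{\mathrm T,\mathrm R\}$. This returns radio $r$'s value if $w=w_i$ and $P(x)=y_r$, and $\bot$ otherwise.
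- $\mathrm{Break}(z,1^{n^i})$. This returns $s_z$ and $w_{i+1}$.

### B. The Algorithm

A jammer can break only the clean value. Its attacks therefore affect the clean radio slightly more, and this identifies that radio. Using such hidden probes to learn what an attacker knows is an idea from traitor tracing [22].

Put $\sigma=k\ell\lceil\sqrt{\varepsilon n}\rceil$ and $\Gamma=3\sigma/\varepsilon$.

> **Algorithm 2: LadderHop (CCC model)**
>
> Each radio $r$ draws a uniform $x_r$ and announces $y_r=P(x_r)$. Start in stage $(i,j)=(1,1)$. In slot $t$:
>
> 1. Compute the exponential-weights distribution $\pi_t$ on $k$-subsets from $g_1,\dots,g_{t-1}$, rounded to multiples of $2^{-n}$. Let $h_t$ be the inverse-distribution map that turns a uniform $n$-bit string into a sample from $\pi_t$.
> 2. Each radio fetches its value $s$ for session $(i,j,t,y_{\rm T},y_{\rm R})$ and uses the set $h_t(s)$.
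> 3. After the slot, each radio adds $\xi_t(s)=g_t(h_t(s))-\mathbb E_{S\sim\pi_t}g_t(S)$ to its total for the stage and announces that total.
> 4. If either total reaches $\Gamma$ in absolute value, declare the radio with the larger absolute total clean. This determines bit $j$ of $w_{i+1}$. Move to stage $(i,j+1)$, or to $(i+1,1)$ if $j=\ell$.
>
> If a query fails or the levels run out, use a fixed set thereafter.

## VII. Proofs of Regrets in Different Regimes

### A. Unbounded Jammers

*Proof of Theorem 1.* Each item of the public history is a function of earlier items and the coins of one party. In particular, $D_s$ is a message from R once $A_s$ and $g_s$ are listed. The likelihood of a history therefore factorizes, so the radios' coins remain independent given it.

Let $p_f$ and $q_f$ be the conditional probabilities that $f\in A_t$ and $f\in B_t$. The radios meet on $f$ with probability $p_fq_f$. By Cauchy–Schwarz,
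$$\sum_f\sqrt{p_fq_f}\le k .$$

For (i), open only a channel minimizing $p_fq_f$. The expected throughput in the slot is at most $(k/K)^2$. Averaging over $S$ gives $G_n^*\ge nk/K$.

For (ii), block a channel attaining $x=\max_f\sqrt{p_fq_f}\le1$. The expected throughput is at most $kx-x^2$. This is at most $1/4$ if $k=1$ and at most $k-1$ otherwise. Since $G_n^*\ge n(k-k/K)$, the bound follows.

For the converse, let R hop uniformly. Let T run $\mathcal L$ on the gains $g_t(f)\mathbf 1\{f\in B_t\}$, which $D_t$ reveals for $f\in A_t$. The expected total of these gains on any fixed $S$ is $(k/K)\,\mathbb E\sum_tg_t(S)$. ∎

### B. Sufficiency of Key Agreement

*Proof of Theorem 2.* Fix $S$. Step 1 costs $O(\sqrt n)$. In a slot of Step 2, given the past and $g_t$,
$$\mathbb P(D_t\ne\emptyset)\ge \mathbb E|D_t|/k\ge (k/K^2)\,g_t(S).$$
At most $n^{1/4}$ of these slots have a delivery. So Step 2 costs at most $K^2n^{1/4}/k$ in expectation.

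Suppose first that Step 3 uses common, truly random coins independent of the past. Then $A_t=B_t$, and $D_t$ supplies semi-bandit feedback. Step 3 is a run of $\mathcal L$ against an adaptive environment and costs $O(\sqrt n)$.

In the actual algorithm, the keys agree except with negligible probability. By a hybrid argument and Fact 3, the expanded key is indistinguishable from a uniform string given the key-agreement transcripts. From those transcripts and that string, one can efficiently simulate the whole interaction, including the jammer. The realized regret against $S$ is efficiently computable and bounded by $kn$. Its expectation therefore changes negligibly. (Polynomially many $n$ correspond to each $\kappa$, and a uniform distinguisher can find an offending one by sampling both experiments.)

In the stochastic regime, Steps 1 and 3 cost $O(\log n)$. The preceding comparison still applies, using a rational approximation of the law of $g_t$ to accuracy $n^{-3}$. There are polynomially many such approximations for the distinguisher to try.

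It remains to bound Step 2 in this regime. By Markov's inequality, UCB1 uses the best set in at least half of Step 1, except with probability $O(n^{-1/2}\log n)$. That set delivers with constant probability. By Hoeffding's inequality, Step 2 is then needed with probability $O(n^{-1/2}\log n)$, so its expected cost is $o(1)$. ∎

### C. Necessity of Key Agreement

We first show that, without key agreement, an eavesdropper can predict a party almost as well as its partner can.

**Lemma 1.** Suppose key agreement does not exist. Let an efficient protocol on input $1^n$ output bits with $\mathbb P(X\ne Y)\le\epsilon(n)$ for large $n$. Assume that $\epsilon$ is efficiently computable, tends to zero, and is at least inverse polynomial. Then some efficient eavesdropper guesses $X$ with error less than $100\epsilon(n)$ for infinitely many $n$.

*Proof.* Suppose not. Run $N=\lfloor1/(100\epsilon)\rfloor$ copies, obtaining strings $\mathbf X,\mathbf Y$. They agree with probability at least $0.99$. By Fact 1, every efficient algorithm recovers $\mathbf X$ with probability at most $e^{-1}+o(1)$.

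Publish a uniform $r\in\{0,1\}^N$ and a uniform bit $r_0$. Output $r_0\oplus\langle r,\mathbf X\rangle$ and $r_0\oplus\langle r,\mathbf Y\rangle$, with inner products modulo 2.

Suppose an eavesdropper guesses the first bit with probability at least $0.9$. By Markov's inequality, for at least half of the executions she predicts $\langle r,\mathbf X\rangle$ with error at most $0.2$ over $r$, $r_0$ and her coins. Her predictions at $r$ and at $r$ with bit $i$ flipped then give $\mathbf X_i$ with probability at least $0.6$. Majority votes recover $\mathbf X$ with overall probability at least $1/2-o(1)$; this is the easy case of [23]. That is impossible for large $n$.

So every efficient eavesdropper errs with probability at least $0.1$, and with probability at least $0.09$ conditioned on agreement. Fact 2 with $\alpha=0.99$ and $\beta=0.09$ gives key agreement, a contradiction. ∎

*Proof of Theorem 3.* Put
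$$M=\lceil n^{1/3}\rceil^2,\qquad \gamma=\frac1{200\sqrt M},\qquad c_0=\frac{k(K-k)}{K^2},$$
and assume $M\ge k$. For $e\in\{0,1\}^K$ with coordinate average $\bar e$, define a distribution on channels by
$$\mu^e(f)=\frac{1+\gamma(e_f-\bar e)}K\in\Big[\frac1{2K},\frac34\Big].$$
Identify sets with their indicator vectors. If a $k$-set $A$ is at Hamming distance $d$ from $e$, then
$$\mu^e(A)-\frac kK=\frac\gamma K\sum_fe_f\Big(\mathbf 1\{f\in A\}-\frac kK\Big)\ge c_0\gamma-\frac{\gamma d}K,\tag{1}$$
$$\mathrm{KL}(\mu^A\|\mu^e)\le\sum_f\frac{(\mu^A(f)-\mu^e(f))^2}{\mu^e(f)}\le\frac{2\gamma^2d}K\le\gamma^2d.\tag{2}$$

Let $F_t$ be the blocked channel. Let $m_t=|A_t\setminus(B_t\cup\{F_t\})|$ count the unblocked packets that R misses. This count is determined by the public history after the slot. Since $|D_t|=k-\mathbf 1\{F_t\in A_t\}-m_t$, averaging over $S$ gives
$$R(n)\ge\mathbb E\sum_{t=1}^n\Big(\mathbf 1\{F_t\in A_t\}-\frac kK+m_t\Big).\tag{3}$$
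Call slot $t$ *live* if $\sum_{s<t}m_s<M$.

*Step 1: a fictitious jammer.* In the *simulated* experiment, $F_t$ is drawn from $\mu^{A_t}$ after T chooses $A_t$. This is not a legal jammer. However, two parties can run the experiment efficiently, with the party playing T drawing and announcing $F_t$.

Define a protocol $\Pi$ as follows. Publish a uniform $(t,f)\in[n]\times[K]$, and run the simulation up to the channel choices of slot $t$. If $t$ is live, output
$$X=\mathbf 1\{f\in A_t\},\qquad Y=\mathbf 1\{f\in B_t\},$$
without announcing these choices. Otherwise both parties output 0. The transcript is $(t,f)$ together with the public history.

Given the past, $A_t$ and $B_t$, the expectation of $m_t$ is at least $|A_t\setminus B_t|/4=|A_t\triangle B_t|/8$. The sum of $m_t$ over live slots is at most $M+k\le2M$. Hence
$$\mathbb P(X\ne Y)\le\epsilon:=\frac{16M}{nK}.$$

Take the eavesdropper of Lemma 1 and one of the infinitely many $n$ on which she succeeds. Running her for every $f$ gives a prediction $e_t\in\{0,1\}^K$ of $A_t$ from the public history. Let $d_t$ be its Hamming error. Then
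$$\mathbb E_{\rm sim}\sum_{t\text{ live}}d_t\le100\epsilon nK=1600M.\tag{4}$$

*Step 2: a real jammer.* Call slot $t$ *active* if it is live and $\sum_{s<t}d_s\le16000M$. The active slots form an initial segment $1,\dots,\tau$. The real jammer draws $F_t$ from $\mu^{e_t}$ in active slots and uniformly afterwards. It is legal and efficient.

*Step 3: comparing the experiments.* Bound (4) holds only in the simulation, so we must transfer it to the real interaction. In both experiments, record the coins of the radios and of the predictor, together with $F_1,\dots,F_\tau$. The two laws of this record differ only in the conditional law of each $F_t$. The chain rule, (2) and (4) give
$$\mathrm{KL}(\mathrm{sim}\,\|\,\mathrm{real})\le\gamma^2\,\mathbb E_{\rm sim}\sum_{t\le\tau}d_t\le0.04 .$$
By Pinsker's inequality, their total variation distance is below $0.15$.

Let $\mathcal E$ be the event $\sum_{t\le\tau}d_t\le16000M$. By (4), it has probability at least $0.9$ in the simulation. It therefore has probability at least $3/4$ in the real interaction. On $\mathcal E$, either $\tau=n$ or $\sum_{t\le\tau}m_t\ge M$.

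*Step 4: the regret.* Inactive slots contribute a nonnegative expectation to (3). Also, $\sum_{t\le\tau}d_t\le16000M+K$ always holds. By (1),
$$R(n)\ge\mathbb E_{\rm real}\Big[c_0\gamma\tau+\sum_{t\le\tau}m_t\Big]-\frac{\gamma(16000M+K)}K\ge\frac34\min\{c_0\gamma n,M\}-O(n^{1/3}).$$
The right side equals $(3/800-o(1))\,c_0n^{2/3}$, which exceeds $c_0n^{2/3}/300$ for large $n$. ∎

*Proof of Theorem 4.* Theorem 2 gives (a)⇒(b). The implication (b)⇒(c) is immediate. Theorem 3 gives (c)⇒(a). ∎

### D. Fixed Horizon

*Proof of Theorem 5.* The jammer opens one channel per slot, so $G_n^*\ge nk/K$. We construct it slot by slot. Suppose its rules before slot $t$ keep the expected throughput of each slot at most $(k/K)^2+\eta$ for all $\kappa$ in an infinite set $I$.

Let $H$ be the resulting history before the choices of slot $t$. Let $a$ and $b$ be independently chosen uniform elements of $A_t$ and $B_t$. Put $\omega=1/K^2+\eta/k^2$. Opening channel $\varphi(H)$ gives expected throughput $k^2\,\mathbb P(a=b=\varphi(H))$.

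It suffices to find an efficient $\varphi$ for which this probability is at most $\omega$ on an infinite subset of $I$. Since $n$ is constant, repeating the step $n$ times preserves efficiency.

Suppose instead that every efficient $\varphi$ satisfies
$$\mathbb P(a=b=\varphi(H))>\omega\quad\text{for all large }\kappa\in I.\tag{5}$$
Constant choices of $\varphi$ give $\mathbb P(a=b)>K\omega>1/K$.

We distill a bit by public discussion, in the spirit of [24]. In one *trial*, two parties generate $(H,a,b)$ by simulating the radios and the jammer built so far. They publish a uniform ordered pair $(f_0,f_1)$ of distinct channels. Each announces whether its element lies in this pair. If both elements do, the trial is *kept*, and each party outputs the index of its element. In one trial,
$$x:=\mathbb P(\text{kept, agree})=\frac2K\,\mathbb P(a=b)>2\omega,\qquad \mathbb P(\text{kept, disagree})=\frac{2\,\mathbb P(a\ne b)}{K(K-1)}<\frac2{K^2}.$$

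Repeat until a trial is kept. In the negligibly likely event that $\kappa$ trials fail, output a public random bit. The outputs are uniform, and
$$\frac{\mathbb P(X\ne Y)}{\mathbb P(X=Y)}\le\frac2{K^2x}.$$

Given an eavesdropper, define $\varphi(H)$ as follows. Simulate the discarded trials independently. Append $H$, a fresh pair $(f_0,f_1)$ and two positive announcements. Run the eavesdropper, and output the member of the pair that she does *not* name. Up to a negligible error,
$$\mathbb P(a=b=\varphi(H))=x\cdot\mathbb P(\text{she errs}\mid X=Y).$$
By (5), her conditional error is at least $\omega/x-o(1)$.

Pass to an infinite subset of $I$ on which $x$ converges. Since $x>2\omega>2/K^2$, Fact 2 applies along this subset. It gives infinitely-often key agreement, a contradiction. ∎

## VIII. Proof of Regret for the LadderHop Algorithm

We prove each assertion of Theorem 6 for almost every oracle drawn as in Section VI-A.

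### A. The Regret Bound

Fix a jammer with total running time below $n^d$, where $d$ is an integer, and let $n$ be large. For now, probabilities include the choice of the oracle.

Consider an ideal experiment in which the jammer's Val queries on sessions with the announced keys $(y_{\rm T},y_{\rm R})$ return $\bot$. It differs from the real experiment only if the jammer submits a preimage of one of these keys. In the ideal experiment, $x_{\rm T}$ and $x_{\rm R}$ affect its view only through their images under the random function $P$. So this event has negligible probability $O(n^d2^{-\ell})$. We work in the ideal experiment.

Let $s_t,s_t'$ be the clean and noisy values of slot $t$. The mask is independent of the past, of $s_t$ and of $g_t$. Also, $\xi_t$ has mean zero on a uniform string. Hence the variables
$$\xi_t(s_t')-(1-\varepsilon)\xi_t(s_t)$$
are martingale differences, bounded by $2k$ and with conditional variance at most $4k^2\varepsilon$. We set them to zero if the algorithm has fallen back to a fixed set.

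By Freedman's inequality and a union bound, all their interval sums are at most $\sigma$ in absolute value, except with probability $n^2e^{-\Omega(\ell^2)}$. On this event, the clean and noisy totals $U,U'$ of the current stage always satisfy
$$|U'-(1-\varepsilon)U|\le\sigma.\tag{6}$$
When a stage ends, (6) gives $|U|\ge\Gamma-\sigma\ge2\sigma/\varepsilon$. Therefore
$$|U'|\le(1-\varepsilon)|U|+\sigma<|U|,$$
and every password bit is decoded correctly.

The jammer cannot call Break at level $d$. At that level $s_t$ is uniform and independent of $g_t$ and the past, so $U$ is itself a martingale. By Azuma's inequality, $|U|$ stays below $k\ell\sqrt n<\Gamma-\sigma$, except with negligible probability. By (6), stage $(d,1)$ then never ends.

Thus there are at most $d\ell$ stages, each with $|U|\le\Gamma+k$. Except with negligible probability, at most $2\varepsilon n$ masks are nonzero. In all other slots both radios use $h_t(s_t)$. Exponential weights has regret $O(\sqrt n)$ on every gain sequence, so
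$$\max_S\sum_tg_t(S)-\sum_t|D_t|\le O(\sqrt n)+d\ell(\Gamma+k)+2k\varepsilon n=O(n^{2/3}\log^4n).$$

This bound fails with negligible probability on average over the oracle. By Markov's inequality and the Borel–Cantelli lemma, almost every oracle makes the failure probability at most $1/n$ for all large $n$. There are countably many jammers, so the regret assertion follows.

### B. Absence of Key Agreement

Fix an efficient oracle protocol. Modify it so that one party first simulates $\kappa^3$ private executions. If any of them ends in disagreement, that party says so and both output 0.

For every oracle, the modified protocol disagrees with probability at most $\max_pp(1-p)^{\kappa^3}\le\kappa^{-3}$. It is a key-agreement protocol whenever the original is. Let $\kappa^d$ bound its running time, so that it queries only parameters $n\le\kappa^d$.

Call $n$ *small* if $2^\ell\le\kappa^{d+3}$. For small $n$, there are only polynomially many $P$, Val and Break queries of length at most $\kappa^d$. The eavesdropper tabulates all their answers.

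For every other $n$, let $i_n$ be the least $i$ with $n^i>\kappa^d$. Then $i_n\le\ell$ and $n^{i_n}\le\kappa^{2d}$. The parties cannot call Break at level $i_n$ or above. The eavesdropper can call it at every level up to $i_n$, and so she learns $w_1,\dots,w_{i_n+1}$.

Truncate the protocol by answering all Val queries above level $i_n$ with $\bot$. The pair $(s_z,s_z\oplus\nu_z)$ is exchangeable. So, without Break at level $i_n$, the two radios' values at that level have the same joint law for every $w_{i_n+1}$. The parties' views in the truncated protocol are therefore independent of all $w_i$ with $i>i_n$. Each query guesses such a password with probability $2^{-\ell}$. Truncation thus changes the execution with probability at most $\kappa^{-3}$.

Now hard-wire the tables and the passwords known to the eavesdropper. The truncated protocol can then be run from a random oracle with independent entries:

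- The values $P(x)$ and $s_z$ are read directly.
- The mask of session $z$ is read at address $(z,x)$, after checking that $x$ is a preimage of the noisy radio's key.

This implementation is exact when $P$ is injective. Injectivity fails for some non-small $n\le\kappa^d$ with probability at most $\kappa^d\cdot\kappa^{-d-3}$.

The eavesdropper can access this random oracle as well. She obtains $P$ directly and $s_z$ from Break. When $x$ is a valid preimage, she obtains the entry at $(z,x)$ from Val and Break. The parties never read the other mask entries, so she samples those herself.

Fact 4 with $\delta=\kappa^{-3}$ now lets her guess the output with probability $1-O(\kappa^{-3})$, on average over the oracle. By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle she succeeds with probability at least $0.9$ for all large $\kappa$. There are countably many protocols, so almost every oracle admits no key agreement. This completes the proof of Theorem 6. ∎

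## IX. Conclusion

Against efficient adaptive jammers, two radios without a shared secret can match the optimal regret order of one learner exactly when key agreement exists. Against unbounded jammers they can guarantee only the fraction $k/K$. Between these cases, $2/3$ is the exact exponent at which relativizing reductions from regret to key agreement stop working.

The results assume constant $K$ and $k$, uniform algorithms, and a jammer that cannot forge packets. The positive results would need authentication against forgery. Theorem 6 is an oracle statement for the CCC model and does not provide a practical scheme. Whether regret above $n^{2/3}$ implies key agreement in the plain model remains open.
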